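# Direction of Arrival Estimation for Correlated Sources: Nearly Quadratic Degrees of Freedom from Multiscale Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider direction of arrival (DOA) estimation when each source may be correlated, or fully coherent, with up to $d-1$ others, and the correlated pairs are unknown. For $d=1$, co-prime and nested arrays resolve on the order of $L^2$ sources with $L$ sensors. Already for $d=2$, both lose this ability. We show that the best linear arrays have $L^2/d$ degrees of freedom, up to logarithmic factors, for every $1\le d\le L$. No geometry exceeds $7L^2/d$, and a single multiscale array attains $cL^2/(d\log^{12}L)$ for all $d$ at once. The directions range over the continuum, and the guarantee holds uniformly over separated directions, correlation patterns and correlation values. Recovery uses polynomially many convex programs and is stable under noise. The number of sources, their directions and their covariance can be estimated from polynomially many snapshots.

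## I. Introduction

The covariance matrix of $L$ sensors has $L^2$ real parameters. Nested arrays [1] and co-prime arrays [2] use a constant fraction of them, and so locate on the order of $L^2$ sources. Tan, Eldar and Nehorai [3] combined co-prime arrays with super resolution theory [4]. They showed that this many separated sources can be recovered stably by convex optimization, without a grid.

These results assume uncorrelated sources. Only then does a covariance entry depend on the difference of two sensor positions alone. Multipath propagation violates the assumption, and the treatment of correlated sources was left open in [3]. When correlation is unrestricted, spatial smoothing [5] and the classical identifiability conditions [6] cover fewer than $L$ sources. Likelihood-based methods for sparse arrays show robustness to correlation and can locate more sources than sensors in examples [7], [8]. Ambiguities of thinned arrays are characterized in [9]. We know of no earlier guarantee for a superlinear number of sources, even when each source has a single correlated partner.

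In this paper we determine the cost of correlation. If each row of the source covariance has at most $d$ nonzero entries, the optimal number of degrees of freedom satisfies
$$
\frac{cL^2}{d\log^{12}L}\le D(L,d)\le \frac{7L^2}{d}.
$$
This law connects the quadratic regime of [1]–[3], at $d=1$, with the linear regime of [5], [6], at $d=L$. In particular, nearly quadratic degrees of freedom do not require the difference co-array model.

The closest earlier result is due to Dasarathy, Shah, Bhaskar and Nowak [10]. They recover an $n\times n$ matrix with $d$ nonzero entries per row and column from a two-sided sketch of side $O(\sqrt{nd}\log n)$. Their sketching matrices are random and binary, their index set is finite, and their guarantee holds with high probability for each fixed matrix. An array supplies only Fourier measurements of a continuum, and one geometry must serve every scene.

Our main new tool is a decoding order that passes from narrow beams to wide ones. Wider beams contain more covariance entries. However, the columns left unresolved by the narrower beams are proportionally denser, so the number of unresolved columns per beam stays bounded. The supporting tools are known. We use window filters as in sparse Fourier algorithms [11], spline gridding [12], localization from spline moments [13], and standard sparse recovery estimates [14]–[17].

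Section II gives the model and shows how existing arrays fail. Section III states the recovery theorem and derives the degrees of freedom. Section IV constructs the array and proves the recovery theorem. Section V treats source number detection from finitely many snapshots.

Throughout, $e(u)=\exp(2\pi \mathrm i u)$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Distances on $\mathbb T=\mathbb R/\mathbb Z$ and on $\mathbb Z_N$ wrap around, and in two dimensions we use the maximum norm. Arcs are half-open, and $aI$ is the arc concentric with $I$ and $a$ times as long. The transpose and conjugate transpose of $A$ are $A^{\mathsf T}$ and $A^*$. The sum of the Euclidean norms of the columns of $V$ is $\|V\|_{2,1}$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The letters $C,c$ denote positive absolute constants that may change from line to line.

## II. Direction of Arrival Estimation and Correlated Sources

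Place sensors at a set $S\subset\mathbb R$ of $L$ positions, measured in half wavelengths. A narrow band source at angle $\theta$ has direction $\tau=\frac12\sin\theta\in[-\frac12,\frac12)$ and steering vector $a(\tau)=(e(s\tau))_{s\in S}$. A snapshot of $K$ sources is
$$
r=\sum_{k=1}^K a(\tau_k)w_k+n,
$$
where the signals $w_k$ and the noise $n$ have zero mean, and the noise is uncorrelated with the signals.

A *scene* consists of distinct directions $\tau_1,\dots,\tau_K$ and the covariance $P=\mathbb E[ww^*]$, with $P_{\min}=\min_kP_{kk}>0$. Scenes that differ by relabeling are identified. The matrix $P$ may be singular. The signal part of the array covariance is
$$
R(s,t)=\sum_{k,l}P_{kl}\,e(s\tau_k-t\tau_l),\qquad s,t\in S. \tag{1}
$$

The *degree* of source $k$ is $d_k=\#\{l:P_{kl}\ne0\}$. Uncorrelated sources have degree one. Independent emitters that each arrive along at most $d$ paths give degrees at most $d$. A scene is *$\Delta$-separated* if its directions are at distance at least $\Delta$ from each other on $\mathbb T$.

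As in [3], we measure degrees of freedom through separated scenes. Let $D(L,d)$ be the largest integer $n$ such that, for some array of at most $L$ sensors, (1) is injective on the $1/n$-separated scenes with degrees at most $d$. This class contains scenes with $n$ sources.

The standard geometries behave poorly when $d=2$. The following elementary examples are manifold ambiguities of the kind studied in [9].

**Proposition II.1.**

1. Let $M_1,M_2\ge2$ be co-prime. No array contained in $M_1\mathbb Z\cup M_2\mathbb Z$ identifies all scenes with two coherent sources.
2. Let $M\ge2$. An array contained in $\{1,\dots,M-1\}\cup M\mathbb Z$ fails to identify some $1/(5M)$-separated scenes with at most $3M$ sources of degree two.

**Proof.** A coherent pair at $\tau$ and $\tau+1/M$ with opposite unit-power signals has covariance $v(\tau)v(\tau)^*$, where $v(\tau)=a(\tau)-a(\tau+1/M)$.

For the first claim take $M=M_1$. The entries of $v(\tau)-v(\tau+1/M_2)$ are $e(s\tau)(1-e(s/M_1))(1-e(s/M_2))$, and all of them vanish.

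For the second, take $n=\lfloor 3M/2\rfloor$ independent pairs, starting at $\tau+i/n$ for $0\le i<n$. Since $n/M\in[4/3,3/2]$, their separation is at least $1/(3n)\ge1/(5M)$. The vector $v$ vanishes on $M\mathbb Z$. Summation over $i$ cancels all off-diagonal covariance entries among the other sensors. Hence the covariance does not depend on $\tau$. $\square$

## III. Degrees of Freedom with Correlated Sources

### A. Stable Recovery with a Multiscale Array

Fix an integer $B\ge2$ and $0<\Delta\le1/B$, and put $\ell=\log(1/\Delta)$. Call a scene *$(B,\Delta)$-admissible* if it is $\Delta$-separated and
$$
\sum_{k:\ \tau_k\in I}d_k\le B\qquad\text{for every arc $I$ of length }1/B. \tag{2}
$$
The covariance of such a scene has at most $B^2$ nonzero entries.

**Theorem III.1.** There are disjoint sets $S_1,S_2\subset\mathbb Z$, with at most $CB\ell^6$ sensors in total and aperture at most $C\ell/\Delta$, and an algorithm with the following property.

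Consider any $(B,\Delta)$-admissible scene with degrees at most $d\le B$. The algorithm receives $d$, an upper bound $\Gamma\ge\|P\|_1$, a tolerance $\epsilon>0$, and data satisfying
$$
|\hat R(s,t)-R(s,t)|\le\epsilon\qquad(s\in S_1,\ t\in S_2).
$$
Suppose that
$$
\zeta:=C\ell^7d^2\sqrt B\,\frac{\epsilon}{P_{\min}}\le1 .
$$
Then it returns exactly $K$ directions and a matrix $\hat P$. After relabeling,
$$
|\hat\tau_k-\tau_k|\le\zeta\Delta,\qquad |\hat P_{kl}-P_{kl}|\le\zeta\sqrt{P_{kk}P_{ll}}, \tag{3}
$$
and $\hat P_{kl}=0$ whenever $P_{kl}=0$. The algorithm makes $O(\log(2+\Gamma/\epsilon))$ passes. Each pass solves $\mathrm{poly}(1/\Delta)$ second-order cone programs of size $\mathrm{poly}(1/\Delta)$.

In particular, the restriction of $R$ to $S_1\times S_2$ determines the scene among all admissible scenes.

The proof is given in Section IV.

**Remark.** Only covariances between $S_1$ and $S_2$ are used. The noise may therefore have an arbitrary unknown covariance within each subarray, provided that it is uncorrelated across the two.

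**Remark.** The number of sensors depends only polylogarithmically on the separation, so the sources need not be nearly equispaced. Let $d\le B/(2\log_2B)$, and draw $K\le B^2/(12d)$ directions independently and uniformly. By the Chernoff bound, each arc $[i/B,(i+2)/B)$ contains more than $B/d$ of them with probability at most $2^{-B/d}\le B^{-2}$. The probability that some two are closer than $B^{-5}$ is at most $1/B$. Thus, with probability at least $1-2/B$, the scene is $(B,B^{-5})$-admissible for every $P$ with degrees at most $d$.

### B. The Optimal Number of Sources

**Theorem III.2.** For all sufficiently large $L$ and all $1\le d\le L$,
$$
\frac{cL^2}{d\log^{12}L}\le D(L,d)\le\frac{7L^2}{d}.
$$
One array on the half-wavelength grid attains the lower bound for all $d$ simultaneously. The upper bound holds for arbitrary real sensor positions, even if only the directions are to be identified.

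**Proof.** *Lower bound.* Apply Theorem III.1 with $B=\lfloor cL/\log^6L\rfloor$ and $\Delta=B^{-2}$. For small $c$ the array has at most $L$ sensors.

If $d\le B$, put $n=B\lfloor B/d\rfloor$. An arc of length $1/B$ contains at most $\lfloor B/d\rfloor$ points of a $1/n$-separated set, so (2) holds. If $d>B$, put $n=B$. There are then at most $B$ sources, and at most one in each such arc, so (2) holds again. In both cases $B^2/(2d)\le n\le B^2$, and the scenes are admissible.

*Upper bound.* An ambiguity persists when sensors are removed, so we may assume $|S|=L$.

For $d=1$, take $L^2+1$ equispaced directions. Their Hermitian matrices $a(\tau)a(\tau)^*$ satisfy a nontrivial real linear relation. Its coefficients sum to zero, as the trace shows. Its positive and negative parts give two scenes with different directions and equal covariance.

Now let $d\ge2$. The functions $e(s\tau)$, $s\in S$, are linearly independent, so some vectors $a(\sigma_1),\dots,a(\sigma_L)$ form a basis. Partition $\{1,\dots,L\}$ into $b=\lceil L/(d-1)\rceil$ sets $G_1,\dots,G_b$ of size at most $d-1$. For each ordered pair $(i,j)$, introduce variable directions $\alpha^{ij}_u$ for $u\in G_i$ and $\beta^{ij}_v$ for $v\in G_j$. There are $K_0=2bL\le6L^2/d$ variables in total. Consider the $L^2$ matrices
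$$
a(\alpha^{ij}_u)\,a(\beta^{ij}_v)^*,\qquad u\in G_i,\ v\in G_j,\ 1\le i,j\le b. \tag{4}
$$

At $\alpha^{ij}_u=\sigma_u$ and $\beta^{ij}_v=\sigma_v$, these matrices form a basis of $\mathbb C^{L\times L}$. The determinant of this family is analytic in the variables, so they form a basis for almost every choice. Make such a choice close to $K_0$ distinct points of a regular grid with $K_0+1$ points. Let $\tau_0$ be the unused grid point. We can arrange that all $K_0+1$ directions are $1/(K_0+2)$-separated.

Let $A$ be the steering matrix of the $K_0$ chosen directions. Expand $a(\tau_0)a(\tau_0)^*$ in the basis (4) and take Hermitian parts. This gives
$$
a(\tau_0)a(\tau_0)^*=AHA^*,
$$
where $H$ is Hermitian, has zero diagonal, and has at most $d-1$ nonzero entries per row. For large $\lambda$, the matrix $\lambda I+H$ is positive definite, and
$$
A(\lambda I+H)A^*=\lambda AA^*+a(\tau_0)a(\tau_0)^*.
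$$
Thus $K_0$ sources of degree at most $d$ have the same covariance as $K_0+1$ uncorrelated sources. It follows that $D(L,d)\le K_0+1\le7L^2/d$. $\square$

## IV. DOA Estimation via Multiscale Convex Programming

We first describe the method, ignoring logarithms. The subarray $S_1$ forms about $B$ beams. By (2), the rows of $P$ in one beam involve about $B$ columns, which $S_2$ can separate. The difficulty is that several entries of one column may lie in the same beam and cancel.

Resolving $g$ entries inside a beam costs a factor $g$ in sensors. With the same budget we can then form only $B/g$ beams, each containing up to $gB$ entries. These may occupy too many columns for $S_2$. We therefore increase $g$ geometrically and subtract the previous estimate at each step. A column that is still unresolved has at least a constant times $g$ entries nearby. Only $O(B)$ such columns remain in each beam.

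### A. Geometry of the Array

For a large absolute constant $C_0$, to be fixed below, set
$$
p=\lceil C_0\ell\rceil,\quad N=\lceil100p/\Delta\rceil,\quad \Lambda=2^{10},\quad W=25p^2B,\quad h=5\Lambda W .
$$
Let $J$ be the least integer with $\Lambda^J\ge5pB$. For $0\le j\le J$ put
$$
g_j=\Lambda^j,\qquad m_j=\Lambda^{J+1-j}.
$$
The *arcs of level $j$* are $[i/m_j,(i+1)/m_j)$, $0\le i<m_j$. We say that a row $x\in\mathbb Z_N$ lies in an arc $I$ if $x/N\in I$.

For a list $\Omega$ of elements of $\mathbb Z_N$, with repetitions allowed, let
$$
A_\Omega=|\Omega|^{-1/2}\big(e(ax/N)\big)_{a\in\Omega,\,x\in\mathbb Z_N}.
$$
Call a matrix $A$ *$q$-good* if $\frac12\|z\|_2^2\le\|Az\|_2^2\le\frac32\|z\|_2^2$ for every complex vector $z$ with at most $144q$ nonzero entries.

We use the following form of the restricted isometry theorem of Haviv and Regev [14]. If $N$ is sufficiently large and $144q\le N$, then a list of independent uniform elements, of some length at most $Cq\log^3N$, makes $A_\Omega$ $q$-good with probability at least $1-N^{-c}$. If $144q>N$, we take $\Omega=\mathbb Z_N$.

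Fix lists $\Omega_0,\dots,\Omega_J$ and $\Omega$ such that $A_j:=A_{\Omega_j}$ is $g_j$-good and $F:=\overline{A_\Omega}$ is $h$-good. This is the only use of randomness in the construction. Represent residues modulo $N$ in $(-N/2,N/2]$, and define
$$
S_1=\bigcup_{j=0}^J\big(\Omega_j+\{-pm_j,\dots,pm_j\}\big)\bmod N,\qquad S_2=N+\Omega . \tag{5}
$$
Thus $S_1$ is a union of uniform segments, a few long ones and many short ones.

The two subarrays are disjoint, and the aperture is at most $2N$. We have $g_jm_j\le CpB$ and $J+\log N\le Cp$. Therefore $|S_1|\le Cp^6B$ and $|S_2|\le Cp^5B$, as required.

We need the following standard estimates, which are proved in the Appendix. Write $\|z\|_{(q)}=\|z\|_2+\|z\|_1/\sqrt q$.

**Lemma IV.1.** Let $A$ be $q$-good.

(a) For every $z$, $\|Az\|_2\le2\|z\|_{(q)}$.

(b) Let $Y=VA^{\mathsf T}+E$, where $V$ has columns $v_y$. Let $V^\sharp$ minimize $\|V'\|_{2,1}+8\sqrt q\,\|V'A^{\mathsf T}-Y\|_F$. For every set $G$ of at most $q$ columns,
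$$
\|V^\sharp-V\|_{2,1}\le32\sqrt q\,\|E\|_F+4\sum_{y\notin G}\|v_y\|_2 .
$$

(c) Let $z$ have at most $q$ nonzero entries, and let $z^\sharp$ minimize $\|z'\|_1+8\sqrt q\,\|Az'-(Az+f)\|_2$. Then $\|z^\sharp-z\|_{(q)}\le40\|f\|_2$.

### B. From Covariances to Beams

Represent the scene by the measure
$$
\mu=\sum_{k,l}P_{kl}\,e(-N\tau_l)\,\delta_{(\tau_k,\tau_l)}
$$
on $\mathbb T^2$. For a complex measure $\nu$, write $\mathcal F\nu(s,t)=\int e(s\tau-t\tau')\,d\nu(\tau,\tau')$. Then $R(s,N+t)=\mathcal F\mu(s,t)$. The data thus give $\mathcal F\mu$ on $S_1\times\Omega$ to within $\epsilon$. We measure errors in the norm
$$
\|\nu\|_*=\sup\Big\{\Big|\int f\,d\nu\Big|:\ |f|\le1,\ f\text{ is $N$-Lipschitz}\Big\}.
$$

Let $\beta$ be the $p$-fold convolution of the indicator of $[-\frac12,\frac12]$. This B-spline is nonnegative, is supported on $[-p/2,p/2]$, and has Fourier transform $\operatorname{sinc}^p$. For $p\ge3$ and real $u$, it satisfies
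$$
\sum_{x\in\mathbb Z}\beta(x-u)=1,\qquad \sum_{x\in\mathbb Z}x\beta(x-u)=u,\qquad \sum_{x\in\mathbb Z}|\beta'(x-u)|\le2. \tag{6}
$$
The first two identities follow from Poisson summation. The inequality holds because $\beta'$ is a difference of two shifts of the spline of order $p-1$.

Let $\beta_N$ be the $N$-periodization of $\beta$. The *grid image* of $\nu$ is the $N\times N$ matrix
$$
X_\nu(x,y)=\int\beta_N(x-N\tau)\,\beta_N(y-N\tau')\,d\nu(\tau,\tau').
$$
An atom at $u\in\mathbb T^2$ affects only the grid points within distance $p/2$ of $Nu$. We call these points its *footprint*.

For an arc $I$ of level $j$, let $\psi_I$ be the convolution of the indicator of $2I$ with the probability density $pm_j\,\beta(pm_j\tau)$. Then $0\le\psi_I\le1$, with $\psi_I=1$ on $I$ and $\psi_I=0$ outside $3I$. Put $\Psi_I=\operatorname{diag}(\psi_I(x/N))$. The *beam measurement* of a matrix $X$ is
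$$
Y_I(X)=A_j\Psi_IXF^{\mathsf T}.
$$

**Lemma IV.2.** Let $\eta=(2/\pi)^p$. From values of $\mathcal F\nu$ on $S_1\times\Omega$ with errors at most $\epsilon$, one can compute every $Y_I(X_\nu)$ with Frobenius error at most $Cp(\epsilon+\eta\|\nu\|_*)$. The constant $C$ does not depend on $C_0$.

The proof is in the Appendix. The approximation error is proportional to $\|\nu\|_*$, which will let us remove it by iteration.

### C. Decoding from Narrow Beams to Wide Beams

**Lemma IV.3.** Let $d\le B$. Suppose that $X$ has at most $5pd$ nonzero entries in each column, and at most $W$ nonzero entries in the rows of each arc of level $0$. Given matrices $\tilde Y_I$ with $\|\tilde Y_I-Y_I(X)\|_F\le\epsilon_1$ for all arcs $I$ of all levels, one can compute $\tilde X$ with
$$
\|\tilde X-X\|_\infty\le Cp^3d^2\sqrt B\,\epsilon_1 .
$$
The constant $C$ does not depend on $C_0$.

**Proof.** Let $j_*\le J$ be the least integer with $g_{j_*}\ge5pd$. Start from $X^{(-1)}=0$. For $j=0,\dots,j_*$ and each arc $I$ of level $j$, perform the following two steps. A subscript $y$ denotes a column.

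*Step 1.* Find a minimizer $V^\sharp$ of
$$
\|V'\|_{2,1}+8\sqrt h\,\big\|V'F^{\mathsf T}-\tilde Y_I+Y_I(X^{(j-1)})\big\|_F .
$$

*Step 2.* For each $y$, find a minimizer $z_y^\sharp$ of
$$
\|z\|_1+8\sqrt{g_j}\,\big\|A_jz-v_y^\sharp-A_j\Psi_IX_y^{(j-1)}\big\|_2 ,
$$
and set $X^{(j)}(x,y)=z_y^\sharp(x)$ for the rows $x$ in $I$.

The output is $\tilde X=X^{(j_*)}$.

Call a column *light* for an arc $I$ of level $j$ if it contains at most $g_j$ nonzero entries of $X$ in the rows of $3I$. Otherwise call it *heavy*. This distinction is used only in the analysis. Put $\mathcal E_{-1}=0$ and
$$
\mathcal E_j=\max_{I\text{ of level }j}\ \sum_{y\text{ light for }I}\big\|(X^{(j)}-X)|_{I\times\{y\}}\big\|_{(g_j)} .
$$

Fix an arc $I$ of level $j$. Step 1 estimates the matrix $V=A_j\Psi_I(X-X^{(j-1)})$ from data with error at most $\epsilon_1$. We claim that there is a set $G$ of columns with
$$
|G|\le h,\qquad \sum_{y\notin G}\|v_y\|_2\le6\Lambda\,\mathcal E_{j-1}. \tag{7}
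$$

For $j=0$, let $G$ consist of the columns with a nonzero entry of $X$ in $3I$. Then $|G|\le3W\le h$, and the other columns of $V$ vanish.

For $j\ge1$, the arc $3I$ is a union of $3\Lambda$ arcs $I'$ of level $j-1$. Let $G$ consist of the columns that are heavy for at least one of these arcs. Each such column has more than $g_{j-1}$ nonzero entries in some $3I'\subset5I$. The arc $5I$ is a union of $5\Lambda^j$ arcs of level $0$. Hence
$$
|G|\le\frac{5\Lambda^jW}{\Lambda^{j-1}}=h .
$$
Every column outside $G$ is light for all the arcs $I'$. Lemma IV.1(a), the bound $0\le\psi_I\le1$ and the inequality $g_j\ge g_{j-1}$ give
$$
\sum_{y\notin G}\|v_y\|_2\le2\sum_{I'\subset3I}\ \sum_{y\notin G}\big\|(X-X^{(j-1)})|_{I'\times\{y\}}\big\|_{(g_{j-1})}\le6\Lambda\,\mathcal E_{j-1}.
$$
This proves (7). No control of the previous errors in the columns of $G$ is needed.

By Lemma IV.1(b),
$$
\sum_y\|v_y^\sharp-v_y\|_2\le32\sqrt h\,\epsilon_1+24\Lambda\,\mathcal E_{j-1}.
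$$
The data in Step 2 equal $A_j\Psi_IX_y+(v_y^\sharp-v_y)$. If $y$ is light for $I$, then $\Psi_IX_y$ has at most $g_j$ nonzero entries. It also agrees with $X_y$ on $I$. Summing Lemma IV.1(c) over the light columns yields
$$
\mathcal E_j\le1280\sqrt h\,\epsilon_1+960\Lambda\,\mathcal E_{j-1}\le1280\sqrt h\,\epsilon_1+\Lambda^2\mathcal E_{j-1}.
$$
Therefore $\mathcal E_j\le2560\sqrt h\,\Lambda^{2j}\epsilon_1$. At level $j_*$ every column is light for every arc. The result follows from $\Lambda^{j_*}\le5\Lambda pd$ and $h=125\Lambda p^2B$. $\square$

### D. Returning to the Continuum

Call an atomic measure $\mu'$ *attached* to $\mu$ if each of its atoms lies within $p/N$ of an atom of $\mu$. The zero measure is attached to $\mu$.

**Lemma IV.4.** If $\mu'$ is attached to $\mu$, then $X_{\mu-\mu'}$ satisfies the hypotheses of Lemma IV.3.

**Proof.** Every nonzero entry lies within $2p$ of some $(N\tau_k,N\tau_l)$ with $P_{kl}\ne0$. Each such neighborhood has at most $5p$ rows and $5p$ columns.

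Since $N\Delta\ge100p$, a column is within $2p$ of at most one $N\tau_l$. It therefore has at most $5pd_l\le5pd$ nonzero entries.

The sources $k$ that contribute to the rows of an arc of level $0$ lie in an arc of length $1/m_0+4p/N<1/B$. By (2), these rows contain at most $25p^2B=W$ nonzero entries. $\square$

**Lemma IV.5.** Given $\xi>0$ and a matrix $\tilde X$ with $\|\tilde X-X_\mu\|_\infty\le\xi$, one can compute a measure $\mu'$ attached to $\mu$, with at most one atom for each atom of $\mu$. If an atom of weight $w$ at $u$ is estimated by an atom of weight $\hat w$ at $\hat u$, then
$$
|\hat w-w|\le9p^2\xi,\qquad N|w|\,|\hat u-u|\le36p^3\xi . \tag{8}
$$
Every atom that is missed has $|w|\le9p^2\xi$. Consequently $\|\mu-\mu'\|_*\le45p^3B^2\xi$.

**Proof.** Mark the grid points where $|\tilde X|>\xi$. Each marked point lies in the footprint of a unique atom of $\mu$. Two marked points belong to the same atom exactly when their distance is at most $p$. They can therefore be grouped by atom.

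Choose one point $z$ from each group. Let $Q$ be the square of grid points within distance $p$ of $z$. It has at most $9p^2$ points, contains the footprint of the corresponding atom, and meets no other footprint. In local coordinates, put
$$
\hat w=\sum_{z'\in Q}\tilde X(z'),\qquad \hat b=\sum_{z'\in Q}(z'-z)\tilde X(z'),\qquad v=Nu-z\in[-\tfrac p2,\tfrac p2]^2 .
$$
By (6), $|\hat w-w|\le9p^2\xi$ and $|\hat b-wv|\le9p^3\xi$. Hence $|\hat b-\hat wv|\le13.5p^3\xi$.

Choose $\hat v\in[-\frac p2,\frac p2]^2$ to minimize $|\hat b-\hat w\hat v|$, and place an atom of weight $\hat w$ at $\hat u=(z+\hat v)/N$. Then $|\hat v-v|\le p$ and $|\hat w|\,|\hat v-v|\le27p^3\xi$. These bounds give attachment and (8).

If an atom has no marked point, then $|X_\mu|\le2\xi$ on its footprint, which has at most $4p^2$ points. Thus $|w|\le8p^2\xi$. Finally, $\mu$ has at most $B^2$ atoms, and each contributes at most $45p^3\xi$ to $\|\mu-\mu'\|_*$. $\square$

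**Proof of Theorem III.1.** We use the array (5). Start with $\mu_0=0$ and $\Gamma_0=\Gamma$. Suppose that $\mu_i$ is attached to $\mu$ and that $\|\mu-\mu_i\|_*\le\Gamma_i$.

Subtract $\mathcal F\mu_i$ from the data. Lemmas IV.2–IV.4 then give an estimate of $X_{\mu-\mu_i}$. Adding $X_{\mu_i}$ produces an estimate of $X_\mu$ with entrywise error at most
$$
\xi_i=\kappa(\epsilon+\eta\Gamma_i),\qquad \kappa=C_1p^4d^2\sqrt B ,
$$
where $C_1$ does not depend on $C_0$. Lemma IV.5 converts it into an attached measure $\mu_{i+1}$, for which we may take $\Gamma_{i+1}=45p^3B^2\xi_i$. This completes one pass.

Recall that $d\le B$, $\log B\le p/C_0$ and $p\ge C_0\log2$. We can therefore fix $C_0$ so large that
$$
45p^3B^2\kappa\eta\le45C_1p^7B^{9/2}(2/\pi)^p\le\tfrac12 .
$$
Then $\xi_{i+1}\le\kappa\epsilon+\xi_i/2$. It follows that $\xi_i\le3\kappa\epsilon$ for $i=\lceil\log_2(1+\Gamma/\epsilon)\rceil$. We stop after this pass. Each pass solves at most $(N+1)\sum_jm_j$ cone programs. Their number and sizes are polynomial in $1/\Delta$.

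Put $\omega=108p^3\kappa\epsilon/P_{\min}$. Choose the constant in the theorem so that $8\omega\le\zeta\le1$. The atom at $(\tau_k,\tau_k)$ has modulus $P_{kk}\ge P_{\min}>9p^2\xi_i$, so it is not missed.

The estimate of a diagonal atom has its two coordinates within $2p/N$ of each other. For every other estimated atom they differ by at least $98p/N$. We can thus select exactly the $K$ diagonal atoms. Let $\hat\tau_k$ be their first coordinates. By (8),
$$
|\hat\tau_k-\tau_k|\le\omega/N\le\zeta\Delta .
$$

Assign each estimated atom to the nearest pair $(\hat\tau_k,\hat\tau_l)$. Separation makes this assignment correct. Set $\hat P_{kl}=\hat w\,e(N\hat\tau_l)$, and set $\hat P_{kl}=0$ if no atom is assigned. No atom is assigned when $P_{kl}=0$. In all cases, Lemma IV.5 and $|P_{kl}|^2\le P_{kk}P_{ll}$ give
$$
|\hat P_{kl}-P_{kl}|\le\omega P_{\min}+2\pi\omega|P_{kl}|\le\zeta\sqrt{P_{kk}P_{ll}} .
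$$
This proves (3).

Finally, suppose that two admissible scenes have the same exact data. Run the algorithm with $d=B$ and a common $\Gamma$, and let $\epsilon\to0$. Its outputs approach both scenes, so the scenes coincide. $\square$

## V. Extension: Source Number Detection from Finitely Many Snapshots

Let $\hat R$ be the sample covariance of $T$ independent circular Gaussian snapshots on the array (5), and let $L$ be its number of sensors. Assume that the noise on $S_1$ is uncorrelated with the noise on $S_2$. Let $\rho$ be a known upper bound on the total power, signal plus noise, at each sensor.

**Theorem V.1.** Let the scene be $(B,\Delta)$-admissible with degrees at most $d\le B$, and let $0<\alpha,\zeta<1$. Suppose that
$$
T\ge C\log(L/\alpha)\,\max\Big\{1,\ \frac{\ell^{14}d^4B\rho^2}{\zeta^2P_{\min}^2}\Big\}.
$$
Then, with probability at least $1-\alpha$, the algorithm of Theorem III.1 finds the number of sources exactly and satisfies (3). It reports every pair whose correlation coefficient exceeds $\zeta$ in modulus, and it reports no uncorrelated pair.

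**Proof.** For $s\in S_1$ and $t\in S_2$, the product $r_s\overline{r_t}$ has mean $R(s,t)$. Its real and imaginary parts are sums of products of Gaussian variables, so they have sub-exponential norm at most $C\rho$. Bernstein's inequality [18] gives
$$
\Pr\big(|\hat R(s,t)-R(s,t)|>\epsilon\big)\le4\exp\big(-cT\min\{\epsilon^2/\rho^2,\ \epsilon/\rho\}\big).
$$
Take $\epsilon=C\rho\sqrt{\log(L/\alpha)/T}$ and a union bound over at most $L^2$ entries. Theorem III.1 then applies with this tolerance. By (3), $\hat P_{kl}\ne0$ whenever $|P_{kl}|>\zeta\sqrt{P_{kk}P_{ll}}$. $\square$

## VI. Conclusions and Future Work

We showed that $L$ sensors on a line can resolve $L^2/d$ separated sources of degree at most $d$, up to logarithmic factors, and that no geometry exceeds this order. One array serves all degrees and all correlation patterns. It supports stable recovery of continuous directions and exact detection of the number of sources.

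The result is asymptotic. The constants and logarithmic powers are large, and we have not tested the construction numerically. Closing the logarithmic gap and finding the optimal number of snapshots remain open. So does identifiability without any separation assumption. Our upper bound uses covariances of full rank, and it would be interesting to know whether scenes made entirely of coherent groups allow more sources.

## Appendix

**Proof of Lemma IV.1.** The block decomposition is standard [15]. The averaging step follows the idea of [16], and decoders with an unsquared residual are studied in [17].

Sort the entries of $z$ by decreasing modulus and split them into blocks $z_0,z_1,\dots$ of size $144q$. Then $\sum_{i\ge1}\|z_i\|_2\le\|z\|_1/(12\sqrt q)$. The upper isometry bound, applied to each block, gives (a). The lower bound gives $\|z_0\|_2\le\sqrt2\|Az\|_2+\sqrt3\sum_{i\ge1}\|z_i\|_2$. Hence
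$$
\|z\|_2\le\sqrt2\,\|Az\|_2+\frac{\|z\|_1}{4\sqrt q}. \tag{9}
$$
In particular, $\sum_{y\in G}|z(y)|\le\sqrt{2q}\,\|Az\|_2+\|z\|_1/4$ whenever $|G|\le q$.

Let $H$ be any matrix with columns $H_y$. Apply the last inequality to $z=H^{\mathsf T}\gamma$, where $\gamma$ is a standard complex Gaussian vector. We have $\mathbb E|z(y)|=\frac{\sqrt\pi}{2}\|H_y\|_2$ and $\mathbb E\|Az\|_2\le\|HA^{\mathsf T}\|_F$. Therefore
$$
\sum_{y\in G}\|H_y\|_2\le2\sqrt q\,\|HA^{\mathsf T}\|_F+\tfrac14\|H\|_{2,1}. \tag{10}
$$

Now take $H=V^\sharp-V$ and $\sigma=\sum_{y\notin G}\|v_y\|_2$. Compare the objective at $V^\sharp$ with its value at $V$. The triangle inequality gives
$$
\|H\|_{2,1}-2\sum_{y\in G}\|H_y\|_2+8\sqrt q\,\|HA^{\mathsf T}\|_F\le16\sqrt q\,\|E\|_F+2\sigma .
$$
With (10), this becomes
$$
\tfrac12\|H\|_{2,1}+4\sqrt q\,\|HA^{\mathsf T}\|_F\le16\sqrt q\,\|E\|_F+2\sigma, \tag{11}
$$
which proves (b).

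For (c), take $V=z^{\mathsf T}$ and $\sigma=0$. Then (11) gives $\|z^\sharp-z\|_1\le32\sqrt q\,\|f\|_2$. Together with (9), it also gives $\|z^\sharp-z\|_2\le8\|f\|_2$. $\square$

**Proof of Lemma IV.2.** Let $|\theta_{xy}|\le1$. By (6), the function $\sum_{x,y}\theta_{xy}\beta_N(x-N\tau)\beta_N(y-N\tau')$ has modulus at most $1$ and is $4N$-Lipschitz. Hence
$$
\|X_\nu\|_1\le4\|\nu\|_* . \tag{12}
$$

For an integer $s$ with $|s|\le N/2$, Poisson summation gives
$$
\sum_{x\in\mathbb Z_N}\beta_N(x-N\tau)\,e(sx/N)=\sum_{i\in\mathbb Z}\operatorname{sinc}^p(s/N+i)\,e((s+iN)\tau).
$$
The term $i=0$ is $\gamma_se(s\tau)$, where $\gamma_s=\operatorname{sinc}^p(s/N)\in(0,1]$. For $i\ne0$, use $|\operatorname{sinc}u|\le1/(\pi|u|)$ and $|s/N+i|\ge|i|-\frac12$. The sum of these terms has modulus at most $C\eta$ and derivative at most $CN\eta$.

Write $\mathcal FX(s,t)=\sum_{x,y}X(x,y)\,e((sx-ty)/N)$. Multiply the expansion for $s$ by the conjugate of the expansion for $t$, and integrate against $\nu$. This gives
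$$
|\mathcal FX_\nu(s,t)-\gamma_s\gamma_t\,\mathcal F\nu(s,t)|\le C\eta\|\nu\|_*\qquad(|s|,|t|\le N/2).
$$
Multiplying the data by $\gamma_s\gamma_t$ therefore yields $\mathcal FX_\nu$ on $S_1\times\Omega$ to within $\epsilon+C\eta\|\nu\|_*$.

Let $I$ have level $j$, and write $\psi_I(\tau)=\sum_kb_ke(k\tau)$. By construction, $|b_k|\le\frac2{m_j}|\operatorname{sinc}(k/(pm_j))|^p$. Thus
$$
\sum_{|k|\le pm_j}|b_k|\le5p,\qquad \sum_{|k|>pm_j}|b_k|\le\frac{4p}{p-1}\,\pi^{-p}\le8\eta . \tag{13}
$$
The $(a,t)$ entry of $Y_I(X_\nu)$ is
$$
(|\Omega_j||\Omega|)^{-1/2}\sum_kb_k\,\mathcal FX_\nu(a+k,t).
$$
By (5), the residue of $a+k$ belongs to $S_1$ whenever $a\in\Omega_j$ and $|k|\le pm_j$. Use the estimated values for these terms and discard the others. By (12) and (13), the error in each sum is at most $5p(\epsilon+C\eta\|\nu\|_*)+32\eta\|\nu\|_*$. The normalization gives the same bound for the Frobenius error. $\square$
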